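\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Collaboration in Tandem Service Systems\\ with Impatient Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markovian tandem lines with finite buffers, flexible synergistic servers whose service rates are all positive, and customers who may abandon while they are not being served. For two stations and two servers, Chatterjee, Andrad\'ottir, and Ayhan proved that the expedite policy, which keeps all servers in one team, maximizes throughput once the abandonment rate or the synergistic factor passes a threshold. We determine how far these two results extend. With four or more servers, we show that if the expedite policy is optimal for some abandonment rate, then it attains at least $4/9$ of the optimal throughput for all abandonment rates and buffer sizes, at the same or any higher synergy. The constant $4/9$ is best possible. For a positive abandonment rate, we then characterize the sets of synergistic factors on which the expedite policy can be optimal. With three servers, these are exactly the unbounded finite unions of closed intervals in $[1,\infty)$. With four or more, they are exactly the bounded such unions and $[1,\infty)$ itself. Hence, as synergy grows, the optimal policy can leave full collaboration and return to it any prescribed number of times. This cannot happen with two stations or without abandonments.
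\end{abstract}

\section{Introduction}
A manager of cross-trained servers can let them work together, or send each one to the task it does best. Synergy within teams favors the first option. So does customer impatience, because a single team that follows one customer through the system leaves nobody waiting. In this paper we ask how far these two effects can go toward making full collaboration optimal for the long-run average throughput.

We study a line of $N\ge2$ stations and $M\ge2$ servers, with unlimited raw material in front of station 1, a buffer of finite size $B_j\geq 0$ after each station $j<N$, and manufacturing blocking. Service requirements are independent and exponential with mean 1, and each station serves one customer at a time. Server $i$ works at station $j$ at rate $\mu_{ij}>0$. A team of two or more servers works at $\gamma$ times the sum of its members' rates, where $\gamma\ge1$ is the synergistic factor. Servers can be moved or idled at any moment. A customer who has finished station 1 abandons at rate $\theta$ whenever no server is working on it, whether it is in a buffer, blocked, or interrupted. For $N=M=2$ this is the Markovian model of Chatterjee, Andrad\'ottir, and Ayhan \cite{CAA}. The \emph{expedite policy} has all servers take one customer through the whole line before they begin the next.

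It is shown in \cite[Theorem 1]{CAA} that the expedite policy is optimal when the servers are generalists, meaning that $\mu_{ij}=\mu_i\delta_j$. For $N=M=2$ and arbitrary rates, it is optimal once $\theta$ is large enough \cite[Proposition 10]{CAA} or $\gamma$ is large enough \cite[Proposition 9]{CAA}, and the optimal buffer usage is nonincreasing in $\gamma$ \cite[Proposition 11]{CAA}. We find the limits of both effects.

First, impatience can overcome only a bounded advantage of specialization. If $M\ge4$ and the expedite policy is optimal for some $\theta$, then no policy beats it by more than a factor $9/4$, even if the abandonments are removed and the buffers and the synergy are increased. This bound does not depend on $N$ or $M$, and it is approached with three stations and four servers (Theorems \ref{thm:bound} and \ref{thm:sharp}). Second, monotonicity in $\gamma$ fails completely when $M\ge3$ and $\theta>0$. Apart from a restriction on its behavior at infinity, the set of $\gamma$ for which the expedite policy is optimal can be any finite union of closed intervals (Theorem \ref{thm:sets}). For $M\geq4$ we also obtain a converse to the generalist theorem: the expedite policy is optimal for arbitrarily large $\gamma$ only if the servers are generalists.

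Early work on collaborating servers assumed additive rates. Van Oyen, Gel, and Hopp \cite{VGH} proved that the expedite policy minimizes cycle times for identical workers. In \cite{AAD01} it is shown that all nonidling policies maximize throughput for generalists, and in \cite{AAD03} the capacity of a network with flexible servers is described by a linear program. Synergy is introduced in \cite{AAD11}, which solves the case $N=M=2$ and gives sufficient conditions for full collaboration in a class of larger systems. Task dependent synergy is treated in \cite{WAA}. None of these papers has abandonments.

Tandem queues with abandonments are analyzed in \cite{WABB,CGI}, and the control of two-station systems is studied in \cite{ZXGL,ZC}. The closest work to ours is \cite{AA}, which finds the optimal threshold policy for $N=M=2$ and $\gamma=1$, and its extension \cite{CAA} to $\gamma\ge1$. Like these two papers, we prove optimality by checking the average reward optimality inequalities \cite{Put}. Our capacity estimate is weak duality for a linear program of the type used in \cite{AAD03}. We know of no earlier result on the optimality of the expedite policy with abandonments, non-generalist servers, and more than two stations.

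The paper is organized as follows. Section \ref{sec:cond} gives a necessary condition and a sufficient condition for the expedite policy to be optimal. Section \ref{sec:theta} proves the $4/9$ guarantee and its sharpness, and Section \ref{sec:gamma} characterizes the dependence on $\gamma$. Section \ref{sec:small} shows that repeated switching requires both abandonments and a third station. Section \ref{sec:task} gives a two-server example with task dependent synergy, and Section \ref{sec:concl} concludes. One technical lemma is proved in the Appendix.

\section{Conditions for the Optimality of the Expedite Policy}\label{sec:cond}
In this section we develop the two tests on which our results rest. Let $\Sigma_j=\sum_i\mu_{ij}$, and call $p_{ij}=\mu_{ij}/\Sigma_j$ the \emph{share} of server $i$ at station $j$. For a set $A$ of servers, let $p_j(A)=\sum_{i\in A}p_{ij}$. Define
\[
t_j=\frac1{\gamma\Sigma_j},\qquad w_j=\sum_{l<j}t_l,\qquad W=w_{N+1},\qquad
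u_j(A)=\begin{cases}p_j(A)/\gamma&\text{if }|A|=1,\\ p_j(A)&\text{otherwise.}\end{cases}
\]
Then team $A$ works at station $j$ at rate $u_j(A)/t_j$, and the expedite policy has throughput $1/W$. Note that $u_j(A)$ is increasing in $A$ and nonincreasing in $\gamma$. A \emph{split} is a nonempty proper subset $A$ of the servers, and $A^c$ denotes its complement.

A customer is at \emph{stage} $j\in\{2,\dots,N\}$ if it has finished station $j-1$ but not station $j$. Raw material is not counted among the customers. The state is $x=(x_2,\dots,x_N)$, where $x_j$ is the number of customers at stage $j$, and the line starts empty. An action is a list $\bA=(A_1,\dots,A_N)$ of disjoint teams, with $A_j=\emptyset$ if station $j$ is starved or blocked. The throughput of a nonanticipating policy is $g=\limsup_{t\to\infty}\mathbb E[D(t)]/t$, where $D(t)$ counts the completions at station $N$. By uniformization, some stationary deterministic policy is optimal \cite{Put}.

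Let $q(x,x'|\bA)$ denote the transition rates. For a function $h$ of the state, define the \emph{drift}
\[
L_{\bA}h(x)=W\,\frac{u_N(A_N)}{t_N}+\sum_{x'}q(x,x'|\bA)\,[h(x')-h(x)].
\]
Under any policy, Dynkin's formula gives
\begin{equation}\label{dynkin}
W\,\mathbb E[D(t)]+\mathbb E[h(X(t))]-h(X(0))=\mathbb E\int_0^tL_{\bA(r)}h(X(r))\,dr .
\end{equation}
Since $h$ is bounded, we obtain the following standard lemma.

\begin{lemma}\label{lem:drift}
If $L_{\bA}h(x)\le1$ for all states and actions, then the expedite policy is optimal. If a stationary policy is irreducible on the states that it visits, and its drift is at least 1 in all of them and exceeds 1 in one of them, then the expedite policy is not optimal.
\end{lemma}

We mainly use the following functions $h$. Given real numbers $c_1,\dots,c_{N-1}$, let
\begin{equation}\label{Cz}
C_k=\sum_{l<k}c_lt_l,\qquad z_k=\frac{w_k-C_k}{t_N}=\sum_{l<k}(1-c_l)\frac{t_l}{t_N},\qquad k=1,\dots,N.
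\end{equation}
Call the most advanced customer the \emph{leader}, breaking ties in favor of a customer in service. Let $j$ be its stage and let $k\le j$ be the highest stage of any other customer. We put $k=1$ if there is no other customer, and $j=k=1$ if the line is empty. Define $h(x)$ as $w_j$ plus the sum of $C_l$ over the stages $l$ of all customers other than the leader. The contributions to $L_{\bA}h(x)$ are then as follows:
\begin{enumerate}
\item[(a)] service at a station $l<j$ contributes $c_lu_l(A_l)$;
\item[(b)] service at station $j$ contributes $u_j(A_j)$ if $j<N$, and $(1+z_k)u_N(A_N)$ if $j=N$;
\item[(c)] a waiting customer at stage $l$, other than the leader, contributes $-\theta C_l$;
\item[(d)] a waiting leader contributes $-\theta(w_j-w_k+C_k)$.
\end{enumerate}
The second case of (b) holds because a departure earns $W$ and changes $h$ by $w_k-C_k-w_N$.

The next proposition gives the necessary condition. It examines policies that start a second customer while the first is at the last station.

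\begin{proposition}\label{prop:nec}
Let $A_1,\dots,A_{N-1}$ be splits, and define $c_1,\dots,c_{N-1}$ recursively by \eqref{Cz} and
\begin{equation}\label{rec}
c_k\,u_k(A_k)+(1+z_k)\,u_N(A_k^c)=1 .
\end{equation}
If $z_N>\theta C_N$, then the expedite policy is not optimal, whatever the buffer sizes.
\end{proposition}
\begin{proof}
Consider the following policy, under which at most two customers are present, so that $(j,k)$ identifies the state. In the states $(j,1)$ with $j<N$, all servers work at station $j$. In the states $(N,k)$ with $k<N$, team $A_k$ works at station $k$ and team $A_k^c$ at station $N$. In state $(N,N)$, all servers work at station $N$. This policy is feasible even without buffers, and it is irreducible on these states. A customer waits only in state $(N,N)$. By (a)--(c) and \eqref{rec}, the drift is $1+z_N-\theta C_N$ in that state and 1 in all the others. Lemma \ref{lem:drift} completes the proof.
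\end{proof}

The sufficient condition involves only two stations at a time, although it covers all states and all actions.

\begin{proposition}\label{prop:suf}
Suppose that $c_1,\dots,c_{N-1}\in[0,1]$ and that, for every split $A$,
\begin{align}
c_k\,u_k(A)+u_j(A^c)&\le1, &&1\le k<j<N,\label{S1}\\
c_k\,u_k(A)+(1+z_k)\,u_N(A^c)&\le1, &&1\le k<N,\label{S2}\\
z_k&\le\theta C_k, &&2\le k\le N.\label{S3}
\end{align}
Then the expedite policy is optimal for all buffer sizes.
\end{proposition}
\begin{proof}
We have $z_k\ge0$, so \eqref{S1} also holds for $j=N$. The contributions (c) and (d) are nonpositive. Fix a state and an action with at least one nonempty team, since otherwise the drift is nonpositive. Let $m$ be the last station with a nonempty team, and let $I$ be the set of the other such stations.

If $|I|\ge2$, then $|A_l^c|\ge2$ for each $l\in I$, and \eqref{S1} gives
\begin{equation}\label{add}
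c_lu_l(A_l)\le1-p_m(A_l^c)=p_m(A_l),\qquad l\in I.
\end{equation}
It follows that
\begin{equation}\label{base}
\sum_{l\in I}c_lu_l(A_l)+u_m(A_m)\le1 .
\end{equation}
Inequality \eqref{base} follows directly from \eqref{S1} if $|I|=1$, and it is trivial if $I=\emptyset$. When $m<N$, station $m$ contributes at most $u_m(A_m)$, so the drift is at most 1.

When $m=N$, the drift contains the additional term $z_ku_N(A_N)\le z_k$. This term is zero if $k=1$. If $k\ge2$ and $k\notin I$, then a customer at stage $k$ other than the leader is waiting, and its contribution $-\theta C_k$ offsets the term by \eqref{S3}. Finally, let $k\in I$. If $I=\{k\}$, then \eqref{S2} applies directly. If $|I|\ge2$, then \eqref{add} bounds the drift by
\[
c_ku_k(A_k)+(1+z_k)\Big[p_N(A_N)+\sum_{l\in I\setminus\{k\}}p_N(A_l)\Big]\le c_ku_k(A_k)+(1+z_k)u_N(A_k^c)\le1 .
\]
The result follows from Lemma \ref{lem:drift}.
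\end{proof}

\section{Dependence on the Abandonment Rate}\label{sec:theta}
With two stations, the optimal throughput is at most $1/\max\{t_1,t_2\}\le 2/W$. Specialization is therefore worth at most a factor 2, and enough impatience always removes its advantage \cite[Proposition 10]{CAA}. In longer lines with many patient customers and specialized servers, the factor can be close to $\min\{N,M\}$. The next theorem shows that impatience can never remove a factor larger than $9/4$.

\begin{theorem}\label{thm:bound}
Let $M\ge4$, and suppose that the expedite policy is optimal for some $\gamma\ge1$, some $\theta\ge0$, and some buffer sizes. Then, with the same rates $\mu_{ij}$, it attains at least $4/9$ of the optimal throughput for every synergistic factor $\gamma'\ge\gamma$, every abandonment rate $\theta'\ge0$, and all buffer sizes.
\end{theorem}
\begin{proof}
Unprimed quantities refer to $\gamma$ and primed quantities to $\gamma'$. For $k<N$, define
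\[
\bar c_k=\min_{A}\frac{1-u_N(A^c)}{u_k(A)}>0,
\]
where the minimum is over all splits, and let $A_k^*$ attain it. We claim that
\begin{equation}\label{price}
\bar c_k\,u_k(A)\le p_N(A)\qquad\text{for every set $A$ of servers.}
\end{equation}
For $|A|\le M-2$ this follows from the definition. Since $M\ge4$, this case includes all pairs of servers. For a larger set $A$, sum \eqref{price} over the pairs contained in $A$ and divide by $|A|-1$. Taking $A$ to be all the servers shows that $\bar c_k\le1$.

We first bound the throughput. Since $u_k'\le u_k$, inequality \eqref{price} shows that every action satisfies
\[
\sum_{k<N}\bar c_k\,u'_k(A_k)+u'_N(A_N)\le1 .
\]
Let $g$ be the optimal throughput in the primed system, and put $\tau_k=gt_k'$. Every departing customer has completed station $k$, so $t'_k\,\mathbb E[D(t)]\le\mathbb E\int_0^tu'_k(A_k(r))\,dr$. Hence $\tau_k\le1$ for all $k$, and $\tau_N+\sum_{k<N}\bar c_k\tau_k\le1$. For $k<N$, let $y_k=(1-\bar c_k)\tau_k\in[0,1]$, and let
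\[
S=\sum_{k<N}y_k,\qquad Q=\sum_{k<l<N}y_ky_l .
\]
The ratio of the optimal throughput to that of the expedite policy is then
\begin{equation}\label{R}
R=gW'=\sum_{k=1}^N\tau_k\le1+S .
\end{equation}

We next use the optimality of the expedite policy in the unprimed system. Define $c_k$ by \eqref{rec} with the splits $A_k^*$. If $z_k\ge0$, then
\[
1-c_k=1-\bar c_k+z_k\,\frac{u_N((A_k^*)^c)}{u_k(A_k^*)}=1-\bar c_k+z_k\Big(\frac1{u_k(A_k^*)}-\bar c_k\Big)\ge(1-\bar c_k)(1+z_k).
\]
Since $z_1=0$ and $t_k/t_N=\tau_k/\tau_N$, induction on $k$ gives $z_k\ge0$ and
\begin{equation}\label{prod}
1+z_N\ge\prod_{k<N}\Big(1+\frac{y_k}{\tau_N}\Big)\ge1+\frac S{\tau_N}+\frac Q{\tau_N^2}.
\end{equation}
Proposition \ref{prop:nec} yields $0\le z_N\le\theta C_N$. If $C_N$ were negative, we would have $z_N=0$, and then $C_N=w_N>0$, a contradiction. Thus $C_N\ge0$, which is equivalent to $1+z_N\le W/t_N=R/\tau_N$. Combining this with \eqref{R} and \eqref{prod}, we get $\tau_N+S+Q/\tau_N\le1+S$, that is,
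\[
Q\le\tau_N(1-\tau_N)\le\tfrac14 .
\]
Finally, Bonferroni's inequality gives $0\le\prod_{k<N}(1-y_k)\le1-S+Q$. Therefore $S\le5/4$ and $R\le9/4$.
\end{proof}

Equality in this proof suggests taking $\tau_N=1/2$, $y_1=1/4$, and $y_2=1$. The next theorem shows that such lines exist in the limit, so the constant cannot be improved.

\begin{theorem}\label{thm:sharp}
For every $\delta>0$, there is a line with $N=3$, $M=4$, and $\gamma=1$ that has the following two properties. For all sufficiently large $\theta$, the expedite policy is optimal for all buffer sizes. For $\theta=0$ and sufficiently large buffers, the optimal throughput exceeds $(9/4-\delta)/W$.
\end{theorem}
\begin{proof}
For small $\eta,\eps>0$, take $(t_1,t_2,t_3)=(\frac32-\eta,\,2-\eta,\,1)$ and $p_{ij}=(1-\eps)p^0_{ij}+\eps/4$, where
\[
(p^0_{i1})_i=(\tfrac12,\tfrac12,0,0),\qquad (p^0_{i2})_i=(0,0,1,0),\qquad (p^0_{i3})_i=(\tfrac13,\tfrac13,0,\tfrac13).
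\]

Let $\theta=0$ and $B_1=B_2=m$. Keep server 3 at station 2 and server 4 at station 3. At each event of a uniformizing Poisson process, send servers 1 and 2 to station 1 with probability $3/4$ and to station 3 otherwise. Every station then has average rate at least $(1-\eps)/2$, and random idling makes all three rates equal to this value. Stop station 1 whenever $x_2+x_3=m$. The result is a closed cycle of three identical exponential stations with $m$ tokens. Its stationary distribution is uniform, so its throughput is $\frac{1-\eps}2\cdot\frac m{m+2}$. Since $W=9/2-2\eta$, the second property holds when $\eta$ and $\eps$ are small and $m$ is large.

For the first property, let $c_1=2/3$ and $c_2=-C_2/t_2$. Then $C_2=1-2\eta/3$ and $z_2=C_2/2$. We have
\begin{equation}\label{ex}
c_1p_{i1}\le p_{i3}\qquad\text{and}\qquad c_2p_{i2}+(1+z_2)(1-p_{i3})<1,\qquad i=1,\dots,4 .
\end{equation}
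The first inequality is immediate. At $\eps=0$, the left side of the second is $\frac23(1+z_2)<1$ for $i\ne3$, and $1+C_2(\frac12-\frac1{t_2})<1$ for $i=3$. Hence it holds once $\eps$ is small enough, given $\eta$.

Let $h_0(x)$ equal $0$, $w_2$, $w_3$, or $w_3+C_2$ according as no stage, only stage 2, only stage 3, or both stages are occupied. Let $e(x)=(x_2-1)^++(x_3-1)^+$. Choose $\Lambda>0$, independent of $\theta$ and the buffer sizes, that bounds the total contribution of services to $L_{\bA}h_0$. We apply Lemma \ref{lem:drift} to
\[
h=h_0+\Lambda e/\theta .
\]
A completion raises $e$ by at most 1, so the second term adds at most $O(1/\theta)$ to the contribution of services. No abandonment increases $h$.

If $e(x)\ge1$, then some waiting customer lowers $e$ by abandoning and so contributes $-\Lambda$. The drift is then at most $O(1/\theta)$. If $e(x)=0$ and some customer is waiting, then that customer contributes at most $-\theta C_2$, and the drift is negative for large $\theta$. There remain four states, with actions that serve every customer present.
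\begin{itemize}
\item If $x=(0,0)$, the drift is $p_1(A_1)\le1$.
\item If $x=(0,1)$, the drift is $c_1p_1(A_1)+p_3(A_3)\le1$, by \eqref{ex}.
\item If $x=(1,0)$, the drift is $p_2(A_2)+p_1(A_1)\Lambda/(\theta t_1)$. This is at most 1 if $A_1=\emptyset$, and at most $1-\eps/4+O(1/\theta)$ otherwise.
\item If $x=(1,1)$, the drift is $c_2p_2(A_2)+(1+z_2)p_3(A_3)+O(1/\theta)$. Since $c_2<0$ and $A_2$ contains some server $i$, this is less than 1 for large $\theta$, by \eqref{ex}.
\end{itemize}
Thus the drift is at most 1 for all states and actions when $\theta$ is large.
\end{proof}

\begin{remark}
For $M\le3$, every action has $\sum_ju_j(A_j)\le M$, so the expedite policy always attains $1/M$ of the optimum. Even with two servers, however, a third station can prevent it from ever being optimal. Take $\gamma=1$ and $(\mu_{1j},\mu_{2j})=(3,1),(3,1),(1,3)$ for $j=1,2,3$. With $A_1=A_2=\{1\}$, recursion \eqref{rec} gives $c_1=1/3$ and $c_2=-1/3$. Hence $z_3=2>0=\theta C_3$ for every $\theta$.
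\end{remark}

\section{Dependence on the Synergistic Factor}\label{sec:gamma}
In this section we fix $\theta>0$ and vary $\gamma$. For given rates and buffer sizes, let
\[
\cE=\{\gamma\ge1:\text{the expedite policy is optimal}\}.
\]
When $N=M=2$, this set is a half-line \cite{CAA}. We determine which sets occur when $M\ge3$. Single points and closed half-lines count as closed intervals, and a union may be empty. The next proposition lists the restrictions on $\cE$.

\begin{proposition}\label{prop:restr}
The set $\cE$ is a finite union of closed intervals. If $M=3$, it contains every $\gamma\ge\max_{i,j,k}p_{ik}/p_{ij}$. If $M\ge4$, it equals $[1,\infty)$ when the servers are generalists, and it is bounded otherwise.
\end{proposition}
\begin{proof}
Under any stationary policy, the leader either advances or abandons at a positive rate, so the empty state is reachable from every state. Each of the finitely many stationary deterministic policies therefore has a throughput that is a continuous rational function of $\gamma\in[1,\infty)$. So does the expedite policy, and the first assertion follows.

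For $M=3$, apply Proposition \ref{prop:suf} with all $c_k=1$, so that all $z_k=0$. One side of any split is a single server $i$. Hence \eqref{S1} and \eqref{S2} have the form $p_{ik}/\gamma+1-p_{ij}\le1$ for two stations $j$ and $k$, and they hold for the stated $\gamma$.

The servers are generalists exactly when their shares do not depend on the station. The same choice of $c_k$ then works for all $M$ and $\gamma$, in agreement with \cite[Theorem 1]{CAA}. Now let $M\ge4$, and suppose that the shares at some station $j$ differ from those at station 1. The numbers $p_{i1}-p_{ij}$ sum to zero and are not all zero, so the two largest have a positive sum. Thus some pair $A$ satisfies $p_1(A)>p_j(A)$.

Modify the expedite policy as follows. When there is one customer and it is at stage $j$, team $A$ works at station 1 and team $A^c$ at station $j$. When there are two customers, all servers work on the leader. Let $s_l=\prod_{m=l}^N(1+\theta t_m)^{-1}$, with $s_{N+1}=1$. If the leader is at stage $l$, put $h=w_l$ when it is alone and $h=w_l+s_lt_1$ when a second customer waits at stage 2. Since $s_{l+1}=s_l(1+\theta t_l)$, the drift is 1 in every state except the one in which the servers are divided. In that state it is $s_jp_1(A)+1-p_j(A)$, because both teams have at least two members. This exceeds 1 for all large $\gamma$, since $s_j\to1$. By Lemma \ref{lem:drift}, $\cE$ is bounded.
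\end{proof}

We now construct lines which show that there are no other restrictions. Let $F\subset[1,\infty)$ be a finite union of closed intervals, unbounded if $M=3$ and bounded if $M\ge4$. Write
\begin{equation}\label{F}
F=[1,\infty)\setminus\bigcup_{m=1}^{n+1}(a_m,b_m),\qquad \tfrac12\le a_1<b_1\le a_2<\dots<b_n\le a_{n+1}\le b_{n+1}=\infty ,
\end{equation}
where $b_1>1$, and where $a_1=1/2$ if $1\notin F$. Here $n$ is the number of bounded components of $[1,\infty)\setminus F$. For $M=3$ we have $a_{n+1}=\infty$, so the last interval is empty.

The line will have $n+1$ short stations followed by one long station. While the leader is at the long station, a second customer can be moved through the short ones at a discount. It then survives its wait with probability
\[
s(\gamma)=\frac{\gamma}{1+\gamma}.
\]
Synergy raises this probability, but it also raises the cost of detaching a server from the team. We arrange for the cost, as a function of $\gamma$, to be close to a lower envelope of chords of $s$.

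Let $\ell_m(\gamma)=I_m+J_m\gamma$, where
\begin{equation}\label{nominal}
I_m=s(a_m)s(b_m),\quad J_m=\frac1{(1+a_m)(1+b_m)}\quad(m\le n),\qquad I_{n+1}=\kappa=s(a_{n+1}),\quad J_{n+1}=0,
\end{equation}
with $s(\infty)=1$. For $m\le n$, the line $\ell_m$ meets $s$ at $a_m$ and $b_m$. For every $m$, the function $s-\ell_m$ is therefore positive exactly on $(a_m,b_m)$. The $I_m$ increase strictly and the $J_m$ decrease strictly. With $I_0=0$, define
\begin{equation}\label{lamrho}
\lambda_k=\frac{I_k-I_{k-1}}\kappa\quad(1\le k\le n+1),\qquad \rho_1=1,\qquad \rho_k=\frac{I_k-I_{k-1}}{J_{k-1}-J_k}\quad(2\le k\le n+1).
\end{equation}
The increasing function $\ell_{k-1}-\ell_k$ vanishes at $\rho_k$. It is nonpositive at $b_{k-1}$, and for $k\leq n$ it is nonnegative at $a_k$. Hence
\begin{equation}\label{order}
\lambda_k>0,\qquad 1=\rho_1<\rho_2<\dots<\rho_{n+1}.
\end{equation}
Telescoping gives $\sum_k\lambda_k=1$ and
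\begin{equation}\label{tele}
\kappa\sum_{k\le m}\lambda_k+\kappa\gamma\sum_{k>m}\frac{\lambda_k}{\rho_k}=\ell_m(\gamma).
\end{equation}

Fix a constant $K$ larger than $\rho_{n+1}+2$ and than all finite $a_m$ and $b_m$. From now on, we treat $\xi=(I_1,J_1,\dots,I_n,J_n,\kappa)$ as a parameter near the value \eqref{nominal}, except that $\kappa$ remains 1 when $M=3$. We keep the definitions \eqref{lamrho}, so \eqref{order} and \eqref{tele} remain true. For small $\eps>0$, let
\[
(\alpha,\beta)=\begin{cases}(1-\eps,\ 1-K\eps)&\text{if }M=3,\\ (1/2,\ \kappa/2)&\text{if }M\ge4,\end{cases}\qquad\qquad r_k=\frac{\alpha}{\beta}\,\rho_k .
\]
The line has $N=n+2$ stations, and its rates $\mu_{ij}=p_{ij}\Sigma_j$ are given by the following table. They do not depend on $\gamma$.
\[
\begin{array}{|c|c|c|c|c|}
\hline
\text{Station } j&\Sigma_j&p_{1j}&p_{2j}&p_{ij},\ i\ge3\\ \hline\hline
j\le n+1&\theta/(\eps^2\lambda_j)&\eps r_j&\alpha-\eps r_j&(1-\alpha)/(M-2)\\ \hline
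j=N&\theta&\eps&\beta-\eps&(1-\beta)/(M-2)\\ \hline
\end{array}
\]
For this line, \eqref{Cz} becomes
\begin{equation}\label{zline}
z_k=\eps^2\sum_{l<k}\lambda_l(1-c_l),\qquad z_k-\theta C_k=\frac{\eps^2}{s(\gamma)}\sum_{l<k}\lambda_l\,[s(\gamma)-c_l].
\end{equation}
The solution of \eqref{rec} is $c_k=\omega(z_k)$ for the split $\{1,2\}$ and $c_k=\sigma_k(z_k)$ for the split $\{1\}$, where
\[
\omega(z)=\frac{1-(1+z)v}\alpha,\qquad \sigma_k(z)=\frac\gamma{r_k}\Big(1-\frac{(1-\eps)z}\eps\Big),\qquad
v=\begin{cases}K\eps/\gamma&\text{if }M=3,\\1-\beta&\text{if }M\ge4.\end{cases}
\]
For $m=1,\dots,n+1$, \emph{pattern} $m$ is the sequence with $c_k=\omega(z_k)$ for $k\le m$ and $c_k=\sigma_k(z_k)$ for $k>m$. Let $\Phi_m(\gamma)=\sum_{k=1}^{n+1}\lambda_k[s(\gamma)-c_k]$ for this sequence. The next lemma places the sign changes of these functions exactly at the prescribed points.

\begin{lemma}\label{lem:tune}
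For all small $\eps>0$, there is a parameter $\xi(\eps)$, tending to the value \eqref{nominal} as $\eps\to0$, with the following property. For $1\le m\le n+1$ and $\gamma\in[1,K]$, we have $\Phi_m(\gamma)>0$ if and only if $\gamma\in(a_m,b_m)$. If $M\ge4$, then also $\Phi_{n+1}(\gamma)>0$ for all $\gamma>K$.
\end{lemma}
\begin{proof}
By \eqref{zline}, each $z_k$ carries a factor $\eps^2$. By induction on $k$, each $c_k$ in a pattern is therefore a smooth function of $(\gamma,\xi,\eps)$ for $\gamma>0$, including at $\eps=0$. At $\eps=0$ we have $\omega=\kappa$ and $\sigma_k=\kappa\gamma/\rho_k$, so \eqref{tele} gives $\Phi_m=s-\ell_m$.

Consider the equations $\Phi_m(a_m)=\Phi_m(b_m)=0$ for $m\le n$, together with $\Phi_{n+1}(a_{n+1})=0$ if $M\ge4$. At $\eps=0$ they are solved by \eqref{nominal}. Their Jacobian in the free coordinates of $\xi$ is then block diagonal, with blocks $-\left(\begin{smallmatrix}1&a_m\\1&b_m\end{smallmatrix}\right)$ and, if $M\ge4$, one more block $-1$. It is invertible, so the implicit function theorem provides $\xi(\eps)$.

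As $\eps\to0$, we have $\Phi_m''\to s''<0$ uniformly on $[1/2,K]$. For $m\le n$, the function $\Phi_m$ is thus strictly concave there with zeros $a_m$ and $b_m$, which proves the claim for these $m$. If $M=3$, then $\Phi_{n+1}\to s-1<0$ uniformly on $[1,K]$. If $M\ge4$, then pattern $n+1$ does not depend on $\gamma$, so $\Phi_{n+1}(\gamma)=s(\gamma)-s(a_{n+1})$ for all $\gamma$.
\end{proof}

The following lemma shows that no other split has to be considered. Its proof is in the Appendix.

\begin{lemma}\label{lem:verify}
Let $\xi=\xi(\eps)$, and define $c_k=\min\{\omega(z_k),\sigma_k(z_k)\}$ recursively. If $\eps$ is small enough, then for every $\gamma\in[1,K]$:
\begin{enumerate}
\item[(i)] $1\ge c_1\ge\dots\ge c_{n+1}>0$, and this sequence is one of the patterns;
\item[(ii)] inequalities \eqref{S1} and \eqref{S2} hold for every split.
\end{enumerate}
\end{lemma}

We can now prove the main result of this section.

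\begin{theorem}\label{thm:sets}
Fix $\theta>0$ and $M\ge3$. A set $F\subset[1,\infty)$ equals $\cE$ for some line with $M$ servers if and only if it is a finite union of closed intervals and
\begin{enumerate}
\item[(i)] $M=3$ and $F$ is unbounded, or
\item[(ii)] $M\ge4$ and $F$ is either bounded or equal to $[1,\infty)$.
\end{enumerate}
The line can be chosen so that $\cE=F$ for all buffer sizes and $N=n+2$, where $n$ is the number of bounded components of $[1,\infty)\setminus F$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:restr} shows that the conditions are necessary, and two stations with generalist servers realize $F=[1,\infty)$. For any other $F$, use the line above with $\eps$ small and $\xi=\xi(\eps)$.

Suppose $\gamma\notin F$. By \eqref{F} and Lemma \ref{lem:tune}, $\Phi_m(\gamma)>0$ for some $m$. By \eqref{zline}, pattern $m$ satisfies $z_N>\theta C_N$. Proposition \ref{prop:nec} then gives $\gamma\notin\cE$.

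Suppose $\gamma\in F$ and $\gamma\le K$, and take the $c_k$ of Lemma \ref{lem:verify}. They form a pattern, so Lemma \ref{lem:tune} gives $\sum_k\lambda_kc_k\ge s(\gamma)$. Since the $c_k$ are nonincreasing, the $\lambda$-weighted average of every initial segment is also at least $s(\gamma)$. By \eqref{zline}, this is \eqref{S3}. Proposition \ref{prop:suf} then gives $\gamma\in\cE$.

Finally, suppose $\gamma\in F$ and $\gamma>K$, which is possible only for $M=3$. For small $\eps$, the ratio of the shares of a server at any two stations is at most $K$. Hence $\gamma\in\cE$ by Proposition \ref{prop:restr}.
\end{proof}

A policy that never has two customers beyond station 1 has throughput at most $1/W$. The number of customers that an optimal policy must hold is therefore one on $F$ and at least two off $F$. Thus the monotonicity in \cite[Proposition 11]{CAA} can fail any number of times with three servers.

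\section{Systems with Two Stations or Patient Customers}\label{sec:small}
In this section we show that $\cE$ is connected if $N=2$ or $\theta=0$. Three stations are therefore the fewest with which the optimal policy can leave full collaboration and later return to it. The first proposition extends the criterion of \cite[Proposition 9(i)]{CAA} to any number of servers.

\begin{proposition}\label{prop:two}
Let $N=2$ and $s_2=1/(1+\theta t_2)$. The expedite policy is optimal if and only if $s_2u_1(A)+u_2(A^c)\le1$ for every split $A$. The set $\cE$ is an interval, possibly empty, and it is a half-line if $M\le3$.
\end{proposition}
\begin{proof}
We have $z_2\le\theta C_2$ exactly when $c_1\ge s_2$. The criterion is therefore sufficient by Proposition \ref{prop:suf} with $c_1=s_2$, and necessary by Proposition \ref{prop:nec}.

Write $s_2=\gamma/(\gamma+\phi)$, where $\phi=\theta/\Sigma_2$. If $|A|=1$, then the left side of the inequality is nonincreasing in $\gamma$. If $|A|\ge2$ and $A^c=\{i\}$, then the inequality reads $p_{i2}\le s_2(\phi+p_{i1}\gamma)$, whose right side is increasing in $\gamma$. In both cases it holds exactly on a half-line. If both teams have at least two members, which requires $M\ge4$, then the left side is nondecreasing in $\gamma$. The result follows by intersecting these sets.
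\end{proof}

\begin{remark}\label{rem:half}
The improvements exhibited in the proof of Theorem \ref{thm:sets} are small, but an increase in synergy alone can also have a large effect. Let $N=2$, $M=4$, $\theta>0$, and $\Sigma_1=\Sigma_2=\eps\theta$, with shares $\frac12(1-\eps,1-\eps,\eps,\eps)$ at station 1 and $\frac12(\eps,\eps,1-\eps,1-\eps)$ at station 2. At $\gamma=1$ we have $s_2=\eps/(1+\eps)$, so the expedite policy is optimal by Proposition \ref{prop:two}. Now keep servers 1 and 2 at station 1 and servers 3 and 4 at station 2. As $\gamma\to\infty$, abandonments become negligible in this birth-death process, and its throughput satisfies $gW\to2(1-\eps)(B_1+2)/(B_1+3)$. This can be arbitrarily close to 2, the largest possible ratio for two stations.
\end{remark}

The next proposition treats patient customers. It is in the spirit of the conditions for full collaboration in \cite{AAD11}.

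\begin{proposition}\label{prop:patient}
If $\theta=0$, then the expedite policy is optimal if and only if $\sum_ju_j(A_j)\le1$ for all disjoint teams $A_1,\dots,A_N$. Hence $\cE$ is a half-line or is empty.
\end{proposition}
\begin{proof}
With all $c_k=1$, the drift of any action is $\sum_ju_j(A_j)$, so the condition is sufficient. If some teams violate it, repeat the following cycle. Use all servers together to bring one customer to each station $j\ge2$ with $A_j\ne\emptyset$, beginning with the last. Use the given teams until the first completion, and then empty the line with all servers together. The drift exceeds 1 for a positive fraction of the time and equals 1 otherwise, so \eqref{dynkin} gives $g>1/W$. The last assertion holds because each $u_j$ is continuous and nonincreasing in $\gamma$.
\end{proof}

\section{Task Dependent Synergy}\label{sec:task}
We now let station $j$ have its own synergistic factor $\gamma_j$. For two stations and two servers, the numerical results in \cite[Section 6]{CAA} suggest that raising either factor reduces the optimal buffer usage. The next proposition shows that this is false with three stations. Section \ref{sec:cond} applies unchanged, with $\gamma_j$ in place of $\gamma$ in $t_j$ and $u_j$.

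\begin{proposition}
Let $N=3$, $M=2$, $\theta=2$, $\gamma_2=\gamma_3=1$, and $(\mu_{1j},\mu_{2j})=(1,1),(3,1),(1,3)$ for $j=1,2,3$. For all buffer sizes, the expedite policy is optimal when $\gamma_1=2$ and is not optimal when $\gamma_1=10$.
\end{proposition}
\begin{proof}
For $\gamma_1=2$, all $t_j$ equal $1/4$, and $u_1(\{i\})=1/4$ for both servers. Take $c_1=1$ and $c_2=1/3$. Then $z_2=0$ and $z_3=2/3=\theta C_3$. In \eqref{S1} and \eqref{S2}, the first term is at most $1/4$ and the second is at most $3/4$. Hence Proposition \ref{prop:suf} applies.

For $\gamma_1=10$, we have $t_1=1/20$ and $w_3=3/10$. Use the policy in the proof of Proposition \ref{prop:nec} with $A_2=\{1\}$, except that in state $(j,k)=(3,1)$ both servers work at station 1 while the leader waits. By (a) and (d), the drift in that state is $c_1-\theta w_3$, which equals 1 for $c_1=8/5$. Then $z_2=-3/25$, and \eqref{rec} gives $c_2=34/75$. It follows that $z_3=32/75>29/75=\theta C_3$, and Lemma \ref{lem:drift} completes the proof.
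\end{proof}

\section{Conclusion}\label{sec:concl}
We examined how far the two criteria of \cite{CAA} for full collaboration extend to larger Markovian lines with positive service rates. With at least four servers, impatience can make the expedite policy optimal only if specialization is worth at most a factor $9/4$, and this constant is sharp. With at least three servers and a positive abandonment rate, we characterized the sets of synergistic factors on which the expedite policy can be optimal, and found that they can have any finite number of components.

Three questions remain open. We do not know whether $\cE$ is always a half-line for two servers, three or more stations, and a common synergistic factor. We have not determined the best constant in Theorem \ref{thm:bound} for $M=3$. Finally, if $M\ge4$ and only $\gamma$ may increase while $\theta>0$ stays fixed, then Theorem \ref{thm:bound} and Remark \ref{rem:half} place the best guarantee between $4/9$ and $1/2$.

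\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:verify}]
Throughout, $\eps$ is small, and all estimates are uniform in $\gamma\in[1,K]$. We have $1\le r_1<\dots<r_{n+1}$. If $M=3$, then also $r_{n+1}+1\le K$. If $M\ge4$, then $\kappa$ stays bounded away from 0 and 1.

\medskip\noindent\emph{Part (i).}
We have $\omega(0)=(1-K\eps/\gamma)/(1-\eps)\le1$ for $M=3$, and $\omega(0)=\kappa$ for $M\ge4$. If $c_l\in(0,1]$ for all $l<k$, then $0\le z_k\le\eps^2$ by \eqref{zline}, and hence $0<c_k\le\omega(0)\le1$. By induction this holds for every $k$, and the $z_k$ are nondecreasing. Both $\omega(z)$ and $\sigma_k(z)$ decrease in $z$, and $\sigma_k(z)$ decreases in $k$ for $z\in[0,\eps^2]$. Therefore the $c_k$ are nonincreasing.

At the first station, $z_1=0$ and $\sigma_1(0)=\gamma\beta/\alpha$. For $M\ge4$, this is at least $\beta/\alpha=\omega(0)$. For $M=3$, we have
\[
\alpha\,[\sigma_1(0)-\omega(0)]=\gamma\beta-1+\frac{1-\beta}\gamma=\frac{(\gamma-1)(\beta\gamma+\beta-1)}\gamma\ge0,
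\]
because $\beta\ge1/2$. Thus $c_1=\omega(z_1)$. Moreover, $\sigma_k(z_k)-\omega(z_k)=\kappa(\gamma/\rho_k-1)+O(\eps)$, and the $\rho_k$ have strictly increasing limits as $\eps\to0$. Hence, once $\sigma_k(z_k)<\omega(z_k)$, the same is true at all later stations. The sequence is therefore a pattern.

\medskip\noindent\emph{Part (ii), inequality \eqref{S2}.}
Fix $k$. For $A=\{1\}$ and $A=\{1,2\}$, the inequality holds by the definition of $c_k$. Let
\[
f_i=\omega(z_k)\,p_{ik},\qquad d_i=(1+z_k)\,p_{iN}.
\]
Let $V(A)$ be the left side of \eqref{S2} with $c_k$ replaced by its upper bound $\omega(z_k)$, so that $V(\{1,2\})=1$. We claim that $f_1\ge d_1$, that is, $\omega(z_k)r_k\ge1+z_k$. For $k=1$, this holds because $v\le1-\beta$ gives $\omega(0)\ge\beta/\alpha=1/r_1$. For $k\ge2$, the left side tends to the limit of $\rho_k$, which exceeds 1, while the right side tends to 1.

Suppose $M\ge4$. Then
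\[
V(\{2\})\le f_2+d_1+\sum_{i\ge3}d_i\le f_1+f_2+\sum_{i\ge3}d_i=1 .
\]
Every remaining split contains a server $i\ge3$ and satisfies $V(A)\le1+z_k+\sum_{i\in A}(f_i-d_i)$. Here $f_i-d_i$ is $O(\eps)$ for $i=1,2$, and it is $-(1-\kappa)/(M-2)+O(\eps)$ for $i\ge3$. Hence $V(A)<1$.

Suppose $M=3$. Then $f_1+f_2+d_3/\gamma=1$. Also $f_2$ and $d_2$ tend to 1, the other $f_i$ and $d_i$ are $O(\eps)$, and we have $f_3\le f_1$ and $d_1\le d_3$. Therefore
\begin{align*}
V(\{2\})-1&=(1-1/\gamma)(d_3-f_2)+d_1-f_1\le0,\\
V(\{2,3\})-1&=f_3-f_1+(d_1-d_3)/\gamma\le0,\\
V(\{3\})&=f_3/\gamma+(1+z_k)(1-K\eps)\le\eps+\eps^2+1-K\eps\le1 .
\end{align*}
For the last split, $A=\{1,3\}$, subtract the left side of \eqref{S2} for $\{1\}$ from that for $\{1,3\}$. The difference is
\[
(1-1/\gamma)(c_k\eps r_k-d_2)+c_k\eps-d_3\le0 .
\]

\medskip\noindent\emph{Part (ii), inequality \eqref{S1}.}
Let $k<j\le n+1$. It suffices to have $c_kp_k(A)\le p_j(A)$. We have $p_{ik}\le p_{ij}$ for $i\ne2$, and $p_k(\{1,2\})=p_j(\{1,2\})$. This settles every split except those with $2\in A$ and $1\notin A$. For $M\ge4$ these are also settled, because $c_kp_{2k}\le\kappa/2\le p_{2j}$.

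For $M=3$, the two remaining splits are $\{2,3\}$ and $\{2\}$. Both have $p_k(A)\le\alpha$, and hence $c_kp_k(A)\le\alpha\,\omega(0)=1-K\eps/\gamma$. For $A=\{2,3\}$, the left side of \eqref{S1} is at most $1-K\eps/\gamma+\eps r_j/\gamma\le1$. For $A=\{2\}$, it is at most
\[
\frac{1-K\eps/\gamma}\gamma+\eps(r_j+1)\le\frac{1-K\eps/\gamma}\gamma+K\eps=1-\Big(1-\frac1\gamma\Big)\Big[1-K\eps\Big(1+\frac1\gamma\Big)\Big]\le1,
\]
provided that $2K\eps\le1$.
\end{proof}

\end{document}
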